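# Facility Location with Hard Capacities and Half of the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

In metric facility location, either of two facilities can take over the clients of the other at an extra cost per unit of at most the distance between them. We show that for a constant factor approximation with nonuniform hard capacities, it is enough that *one* of the two can. For such instances, with splittable demand, we give a deterministic 72-approximation algorithm that violates no capacity.

The class contains single-item multi-plant lot-sizing with arbitrary production capacities and arbitrary setup, production and holding costs, provided that transport is instantaneous, uncapacitated, and has symmetric, time-invariant costs. It also contains priority facility location with hard capacities. To our knowledge, only logarithmic guarantees were known for these two problems.

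More generally, suppose that any $w+1$ facilities at pairwise distance at most $\Delta$ include one that can replace another at extra unit cost at most $\kappa\Delta$. We then obtain the ratio $32w^2+40+\ln\kappa$. The coefficient of $\ln\kappa$ is optimal unless P = NP.

## 1 Introduction

An instance of capacitated facility location has clients with demands, facilities with opening costs and capacities, and a cost $c_{ij}$ for each unit that facility $i$ supplies to client $j$. The task is to open some facilities and divide the demand among them at minimum total cost. The capacities are *hard*: no facility may be overloaded or opened twice.

With arbitrary service costs the problem contains set cover, and greedy methods give logarithmic guarantees [3, 26]. With metric costs, Korupolu, Plaxton and Rajaraman [17] obtained a constant factor for equal capacities, and Pál, Tardos and Wexler [23] did so for arbitrary capacities. Both papers use local search, as does the best published bound, the $5+\epsilon$ of Bansal, Garg and Gupta [2]. An, Singh and Svensson [1] found the first constant factor algorithm based on linear programming, and Kao [16] improved their ratio.

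Many location problems have a direction as well as a distance. Goods made in March can meet demand in April, but not the other way around. A premium facility can serve an ordinary client, but an ordinary facility cannot serve a premium client. Such problems are well understood when one ingredient is removed.

- Without distances, production over time is capacitated lot-sizing. It has an approximation scheme for one item [13], and constant factor algorithms for one or several items [5, 18, 19].
- Without capacities, facility location with ranked facilities has constant factor algorithms [21, 24, 25]. So do some models that combine location with inventory but do not limit the output of a facility [4, 15].

We know of no constant factor for distance, direction and hard capacities together. Hard capacities can destroy such a guarantee: they make weighted vertex cover as hard as set cover [8].

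We show that a constant factor survives. Define distance by shortest paths in the bipartite graph of service costs. Call an instance *one-sided* if, of any two facilities, at least one can serve every client of the other at an extra unit cost bounded by their distance. The directions need not come from a linear order. We give a 72-approximation algorithm for one-sided instances. This covers metric instances with linearly ranked facilities, and single-item multi-plant lot-sizing over an uncapacitated transport network with symmetric, time-invariant costs and no transit times. We do not improve the ratio for metric instances.

The guarantee degrades gradually when the assumption is relaxed. If up to $w$ nearby facilities may be mutually incomparable, and a replacement may cost $\kappa$ times the distance, the ratio is $32w^2+40+\ln\kappa$. Section 2 gives the exact condition.

The exchange graph of [23] replaces an alternating path between two solutions by a direct connection, and so does the rounding in [1]. In a one-sided instance that connection may not exist. For example, let all distances be zero, with $n$ premium and $n^2$ ordinary units of demand. There are $n$ premium facilities of cost 1 and capacity $n+1$, one premium facility of cost 1 and capacity $n$, and a free ordinary facility of capacity $n^2$. The optimum is 1. Now open the first $n$ facilities and give each one premium unit and $n$ ordinary units. This costs $n$, and no add, open or close operation of [23] improves it.

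Our main tool is a linear system that *parks* demand at facilities which have many good substitutes in a fractional solution. Parked demand moves only to substitutes, so it never travels in the forbidden direction. If the system has no solution, its dual yields a valid inequality that the fractional solution violates. Otherwise a greedy step opens facilities that can be half filled. The capacities of the remaining facilities then cease to matter, and a covering problem is left.

The method of either rounding or finding a violated inequality is due to Carr et al. [6]. From [1] we take the split into heavy and light facilities, the use of an assignment bounded by a multiple of the fractional one, and the derivation of inequalities from alternating paths after part of that assignment is removed. We also use filtering [20], unit prices for capacity [14], a weighted form of the semi-kernel argument of Chvátal and Lovász [9], and greedy augmentation [7, 12]. The new elements are the parking system, the conversion of its dual into a cut, and the reduction of what remains to covering.

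Section 2 defines the class of instances and verifies the examples. Section 3 presents the algorithm. Section 4 constructs the violated inequality, and Section 5 analyzes the rounding. Section 6 derives the guarantee, its consequences and the lower bound.

## 2 Definitions

Let $F$ be the set of facilities and $D$ the set of clients. Demands $d_j$ and capacities $u_i$ are positive integers. Opening costs $f_i$ are nonnegative rationals, and each $c_{ij}$ is a nonnegative rational or $\infty$. All numbers are written in binary. Let $E$ be the set of pairs $(i,j)$ with $c_{ij}<\infty$.

For $x\in\mathbb R^E$ write $x(i,\cdot)=\sum_jx_{ij}$, $x(\cdot,j)=\sum_ix_{ij}$ and $c(x)=\sum c_{ij}x_{ij}$. An *assignment* to $S\subseteq F$ is a vector $x\ge0$ with $x(\cdot,j)=d_j$ for all $j$, with $x(i,\cdot)\le u_i$ for $i\in S$, and with $x(i,\cdot)=0$ for $i\notin S$. The *service cost* $c_s(S)$ is the least cost of an assignment to $S$. It is computed by minimum cost flow and attained by an integral assignment. The *facility cost* is $c_f(S)=\sum_{i\in S}f_i$. We assume that the instance is feasible, and let OPT be the minimum of $c_f(S)+c_s(S)$.

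Let $\delta$ be the shortest path distance in the undirected graph $(F\cup D,E)$ with lengths $c_{ij}$. The *substitution cost* $\sigma(k,i)$ is the least $s\in[0,\infty]$ such that

$$c_{kj}\le c_{ij}+s\qquad\text{whenever }(i,j)\in E .$$

Thus a unit of demand can be moved from $i$ to $k$ for at most $\sigma(k,i)$. In a metric instance, $\max\{\sigma(k,i),\sigma(i,k)\}\le\delta(k,i)$ for all facilities $k,i$. An instance is *one-sided* if

$$\min\{\sigma(k,i),\sigma(i,k)\}\le\delta(k,i)\qquad\text{for all }k,i\in F.$$

Let $w\ge1$ be an integer and $\kappa\ge1$ a rational. An instance has *width $w$ at stretch $\kappa$* if, for every finite $\Delta\ge 0$, any $w+1$ facilities at pairwise $\delta$-distance at most $\Delta$ include distinct $k,i$ with $\sigma(k,i)\le\kappa\Delta$. One-sided instances are those of width 1 at stretch 1. The algorithm is given $w$ and $\kappa$.

**Graded facilities.** Let the facilities and clients lie in a metric $m$. Each facility has a grade $\gamma_i$ in a partially ordered set. Each client has a nonincreasing surcharge function $\phi_j$ from grades to $[0,\infty]$, and $c_{ij}=m(i,j)+\phi_j(\gamma_i)$. *Priority facility location* is the case of a linear order with surcharges in $\{0,\infty\}$.

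**Lemma 2.1** *If no antichain has more than $w$ grades, the instance has width $w$ at stretch 1.*

**Proof.** Any $w+1$ facilities include distinct $k,i$ with $\gamma_k\ge\gamma_i$. For these, $\sigma(k,i)\le m(k,i)\le\delta(k,i)$. ∎

**Multi-plant lot-sizing.** There is one item, a graph of sites, and a sequence of periods. A node $i=(v,t)$, consisting of a site and a period, may have a demand. It may also have a production option with setup cost $f_i$, capacity $u_i$ and unit cost $o_i\ge0$. Any amount of the item can move in the following ways, at the stated cost per unit.

- It can cross an edge $vv'$ in either direction within a period, for $b_{vv'}\ge0$.
- It can be stored from $(v,t)$ to $(v,t+1)$, for $h_{vt}\in[0,\infty]$.
- It can meet backlogged demand, going from $(v,t+1)$ to $(v,t)$, for $h'_{vt}\in[h_{vt},\infty]$. The value $\infty$ forbids backlogging.

Let $\mathrm{dist}$ be the directed distance in this network. Since only production is limited, this is the facility location instance with $c_{ij}=o_i+\mathrm{dist}(i,j)$.

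**Lemma 2.2** *Multi-plant lot-sizing instances are one-sided. If the cost of crossing $vv'$ may depend on the period and the direction but stays in $[b_{vv'},\kappa b_{vv'}]$, they have width 1 at stretch $\kappa$.*

**Proof.** Let $\mathrm{dist}^\circ$ be the distance in the undirected network with lengths $b_{vv'}$ and $h_{vt}$. It is symmetric and at most $\mathrm{dist}$. Hence $\delta(k,i)\ge o_k+\mathrm{dist}^\circ(k,i)$ for distinct facilities $k,i$.

Suppose that $\delta(k,i)$ is finite and that the period of $k$ is at most the period $\tau$ of $i$. Take a shortest undirected path from $k$ to $i$. Replace the period of each node on it by the latest period visited so far, or by $\tau$ if that is smaller. A step across an edge remains a step across the same edge. A step in time either disappears or is a storage step that stays unchanged. The result is a directed walk from $k$ to $i$, so $\mathrm{dist}(k,i)\le\kappa\,\mathrm{dist}^\circ(k,i)$. For every client $j$,

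$$c_{kj}\le o_k+\mathrm{dist}(k,i)+\mathrm{dist}(i,j)\le\kappa\,\delta(k,i)+c_{ij}.\qquad∎$$

From now on we fix an instance of width $w$ at stretch $\kappa$, and put

$$\lambda(k,i)=\max\{\delta(k,i),\ \sigma(k,i)/\kappa\}.$$

Both $\delta$ and $\sigma$ satisfy the directed triangle inequality, so $\lambda$ does too, and $\lambda(i,i)=0$. Any $w+1$ facilities at pairwise distance at most $\Delta<\infty$ include distinct $k,i$ with $\lambda(k,i)\le\Delta$. We need the following weighted form of Turán's theorem, where $y(W)=\sum_{k\in W}y_k$.

**Lemma 2.3** *Let $W$ be a nonempty set of facilities at pairwise distance at most $\Delta<\infty$, and let $y\ge0$. For some $i\in W$,*

$$y(\{k\in W:\lambda(k,i)\le\Delta\})\ge \frac{y(W)}{2w}.$$

**Proof.** Draw an arc $k\to i$ on $W$ when $\lambda(k,i)\le\Delta$, including loops. Let $M$ be the largest weight of an in-neighborhood. For $W'\subseteq W$, the sum of $y_ky_i$ over arcs inside $W'$ is at most $My(W')$. So if $y(W')>0$, some vertex of $W'$ has out-neighbors in $W'$ of total weight at most $M$.

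Pick such a vertex and delete its in-neighbors and out-neighbors, which include the vertex itself. This removes weight at most $2M$. Start from $W$ and repeat until no weight remains. No two picked vertices are joined by an arc, so there are at most $w$ of them. Hence $y(W)\le2wM$. ∎

## 3 The Algorithm

Let $Q$ be the set of pairs $(x,y)$ with

$$x\ge0,\qquad 0\le y\le1,\qquad x(\cdot,j)=d_j\ \ (j\in D),\qquad x(i,\cdot)\le u_iy_i\ \ (i\in F).$$

Let $Q^*$ be the convex hull of the points of $Q$ with integral $y$. The cost of $(x,y)$ is $Z=\sum_if_iy_i+c(x)$.

Fix $(x,y)\in Q$. A facility is *heavy* if $y_i\ge1/64$, and *light* otherwise. Call the two sets $H$ and $L$, and define

$$Z_L=\sum_{k\in L}f_ky_k+c(x),\qquad a_k=\frac{f_k}{u_k},\qquad\theta(k,i)=a_k+\frac{\lambda(k,i)}{10}.$$

The *parking system* of $(x,y)$ has a variable $g_{ij}$ for each $(i,j)\in E$, and a variable $z_{ki}\ge0$ for all $k,i\in L$ with $\lambda(k,i)<\infty$. Its constraints are

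$$0\le g\le4x,\qquad g(\cdot,j)=d_j\ \ (j\in D),\qquad g(i,\cdot)\le u_i\ \ (i\in H),\tag{1}$$

$$\sum_kz_{ki}=g(i,\cdot)\qquad(i\in L),\tag{2}$$

$$z_{ki}\le8w\,y_k\,g(i,\cdot),\tag{3}$$

$$\sum_iz_{ki}\le8u_ky_k\qquad(k\in L),\tag{4}$$

$$\sum_{k,i}\theta(k,i)z_{ki}\le8Z_L.\tag{5}$$

These are linear because $(x,y)$ is fixed. The vector $g$ respects the heavy capacities and parks the other demand at light facilities. The variable $z_{ki}$ hands demand parked at $i$ to the substitute $k$. Constraint (3) forces the substitutes to have substantial weight under $y$.

Section 4 proves the following lemma.

**Lemma 3.1** *If the parking system of a rational point $(x,y)\in Q$ has no solution, we can find in polynomial time a linear inequality that holds on $Q^*$ and fails at $(x,y)$.*

**Theorem 3.2** *In polynomial time we can find a point of $Q$ of cost at most OPT, together with a solution of its parking system.*

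**Proof.** Scale the costs to integers, so that OPT is an integer. For an integer $B$, let $Q^*_B$ be the part of $Q^*$ of cost at most $B$. The vertices of $Q^*$ are integral with entries at most $\max_jd_j$, so $Q_B^*$ is described by inequalities of polynomial bit length. Given a separation oracle for such a polytope, the ellipsoid method finds a point in it or reports that it is empty, in oracle-polynomial time [11, Theorem 6.4.1].

If a queried point lies outside $Q$ or costs more than $B$, we return a violated constraint. Otherwise we solve its parking system. If there is a solution, we stop with success. If not, we return the inequality of Lemma 3.1. Every answer given is correct for $Q^*_B$. If the method outputs a point of $Q^*_B$, that point is a success too, by Lemma 3.1.

So every run with $B\ge\mathrm{OPT}$ succeeds, with a point of cost at most $B$. The run with $B=-1$ fails. Binary search, starting from the upper bound $c_f(F)+c_s(F)$, finds a successful $B$ for which $B-1$ fails. Then $B\le\mathrm{OPT}$. ∎

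Let $(x,y)$ and $(g,z)$ be given by Theorem 3.2. Put $\ell_i=g(i,\cdot)$ and $L^+=\{i\in L:\ell_i>0\}$. For $i\in L^+$ define

$$\rho_i=\frac2{\ell_i}\sum_k\theta(k,i)z_{ki},\qquad A_i=\{k\in L:\theta(k,i)\le\rho_i\}.$$

By (5) and Markov's inequality,

$$\sum_{i\in L^+}\rho_i\ell_i\le16Z_L,\qquad\sum_{k\in A_i}z_{ki}\ge\frac{\ell_i}2.\tag{6}$$

Call $k\in L$ *acceptable* to $i$ if $a_k\le\rho_i$ and $\lambda(k,i)\le50\rho_i$. Every $k\in A_i$ is acceptable to $i$, and in fact has $\lambda(k,i)\le10\rho_i$.

Initially $\ell_i$ units are parked at each $i\in L^+$. A unit stops being parked when it is moved, even if it is moved to $i$ itself. The algorithm performs four steps.

- **Fill.** Start with $T=\emptyset$. While some $k\in L-T$ is acceptable to facilities that together hold at least $u_k/2$ parked units, add $k$ to $T$ and move exactly $u_k/2$ of those units to $k$.

- **Spread.** For every $i\in L^+$ with $\sum_{k\in A_i\cap T}z_{ki}\ge\ell_i/4$, move the units still parked at $i$ to $A_i\cap T$, in proportion to $z_{ki}$.

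- **Cover.** Let $I$ be the rest of $L^+$. Use Lemma 5.1 to choose $U\subseteq L-T$ containing a facility acceptable to each $i\in I$. Move the units still parked at $i$ to such a facility. Put $S_0=H\cup T\cup U$.

- **Augment.** Start from $S=S_0$ and add all facilities of cost zero. The *gain* of $t$ is $c_s(S)-c_s(S\cup\{t\})$. While some closed facility has gain larger than its cost, open one that maximizes the ratio of gain to cost. Return $S$ with an optimal assignment.

Each loop opens a new facility in every iteration, so these steps take polynomial time.

## 4 Levels and the violated inequality

This section proves Lemma 3.1. Assume that the parking system of $(x,y)$ has no solution. Let $G$ be the polytope defined by (1). It contains $x$.

**The prices.** We first put a price on parking at each light facility.

**Lemma 4.1** *We can compute $p,q\in\mathbb Q_{\ge0}^L$ and $\mu\ge0$ with the following properties.*

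*(a) Every $g\in G$ satisfies*

$$\sum_{i\in L}p_i\,g(i,\cdot)>8\Big(\sum_{k\in L}q_ku_ky_k+\mu\,c(x)\Big).$$

*(b) Let $i\in L$ and $N\subseteq L$, with $y(N)\ge1/(8w)$ and $\lambda(k,i)<\infty$ for all $k\in N$. Then*

$$p_i\le\max_{k\in N}\big(q_k+\mu\lambda(k,i)/10\big).$$

**Proof.** Farkas' lemma gives multipliers $\tau_i\in\mathbb Q$ for (2), and $\beta_{ki},\pi_k,\mu\ge0$ for (3), (4) and (5), such that

$$\tau_i\le\beta_{ki}+\pi_k+\mu\,\theta(k,i)$$

for each variable $z_{ki}$, and such that every $g\in G$ satisfies

$$\sum_{i\in L}\Big(\tau_i-8w\sum_ky_k\beta_{ki}\Big)g(i,\cdot)>8\sum_{k\in L}\pi_ku_ky_k+8\mu Z_L .$$

They are found by linear programming. Let $p_i$ be the positive part of the coefficient of $g(i,\cdot)$, and let $q_k=\pi_k+\mu a_k$. Since $a_ku_k=f_k$, property (a) follows.

For (b), let $M\ge0$ be the stated maximum. If $\tau_i\le M$, then $p_i\le M$. Otherwise $\beta_{ki}\ge\tau_i-M>0$ for all $k\in N$. Then $8w\sum_ky_k\beta_{ki}\ge\tau_i-M$, and again $p_i\le M$. ∎

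**The levels.** Round each positive $p_i$ down to an integer power of 2, and call the result $\tilde p_i$. Zero stays zero. Compute a $g\in G$ that minimizes $\sum_{i\in L}\tilde p_i\,g(i,\cdot)$.

The *residual graph* on $F\cup D$ has an arc $j\to i$ if $g_{ij}<4x_{ij}$, and an arc $i\to j$ if $g_{ij}>0$. Each light facility $i$ is an *exit* of price $\tilde p_i$. Each heavy facility with $g(i,\cdot)<u_i$ is an exit of price 0.

The *level* $\alpha_v$ of a vertex $v$ is the least price of an exit reachable from $v$, possibly $v$ itself. If no exit is reachable, let $\alpha_v=\max_i\tilde p_i$. Levels do not decrease along arcs. Let

$$E^\downarrow=\{(i,j)\in E:\alpha_i<\alpha_j\}.$$

**Lemma 4.2** *The levels have the following properties.*

*(a) If $g_{ij}>0$, then $\alpha_i\le\alpha_j$.*

*(b) If $(i,j)\in E^\downarrow$, then $g_{ij}=4x_{ij}$ and $\alpha_i\le\alpha_j/2$.*

*(c) If $i\in H$ and $\alpha_i>0$, then $g(i,\cdot)=u_i$.*

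*(d) If $i\in L$, then $\alpha_i\le p_i$. If also $g_{ij}>0$, then $\alpha_j\ge p_i/2$.*

**Proof.** Part (a) holds because $i\to j$ is an arc. In (b), $j\to i$ cannot be an arc, and every level is zero or a power of 2. Part (c) and the first claim of (d) follow from the definition of an exit.

Finally, suppose that $i\in L$, $g_{ij}>0$ and $\alpha_j<\tilde p_i$. Then a residual path leads from $i$ to a cheaper exit. Sending a small amount along it keeps $g$ in $G$ and moves load from $i$ to that exit. This contradicts the choice of $g$. So $\alpha_j\ge\tilde p_i\ge p_i/2$. ∎

**The inequality.** Define a partial assignment $g^\circ$ by $g^\circ_{ij}=g_{ij}$ if $i\in H$ and $(i,j)\notin E^\downarrow$, and $g^\circ_{ij}=0$ otherwise. By Lemma 4.2(a), $g^\circ_{ij}>0$ implies $\alpha_i=\alpha_j$. The unserved demand and unused capacity are

$$r_j=d_j-g^\circ(\cdot,j)\quad(j\in D),\qquad s_i=u_i-g^\circ(i,\cdot)\quad(i\in H).$$

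For each client $j$, let $N_j$ consist of the $k\in L$ with $\delta(j,k)<\infty$ and

$$p_k\ge\alpha_j,\qquad q_k<\tfrac12\alpha_j,\qquad\mu\,\delta(j,k)\le\tfrac52\alpha_j .$$

These facilities are close to $j$ and cheap as substitutes, yet expensive to park at. They cannot have much weight, since they would then be good substitutes for one of their own number.

**Lemma 4.3** *For every client $j$, $y(N_j)<1/4$.*

**Proof.** Suppose not, and put $\Delta=2\max_{k\in N_j}\delta(j,k)$. The members of $N_j$ are at pairwise distance at most $\Delta$, and $\mu\Delta\le5\alpha_j$. Lemma 2.3 gives $i\in N_j$ and $N\subseteq N_j$ with $y(N)\ge1/(8w)$ and $\lambda(k,i)\le\Delta$ for all $k\in N$. By Lemma 4.1(b), $p_i<\alpha_j/2+\mu\Delta/10\le\alpha_j$. This contradicts $i\in N_j$. ∎

**Lemma 4.4** *Every $(x^*,y^*)\in Q^*$ satisfies*

$$\sum_j\alpha_jr_j\big(1-y^*(N_j)\big)\le\sum_{(i,j)\in E^\downarrow}\alpha_jx^*_{ij}+\sum_{i\in H}\alpha_is_i+2\sum_{k\in L}q_ku_ky^*_k+\frac{2\mu}5\big(c(x^*)+c(g^\circ)\big).\tag{7}$$

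**Proof.** The inequality is linear in $(x^*,y^*)$, so we may take $y^*$ integral. View $x^*-g^\circ$ as a flow, with positive entries directed from client to facility and negative entries reversed. Client $j$ has net outflow $r_j$. A heavy facility $i$ has net inflow at most $s_i$, and a light facility $k$ has net inflow at most $u_ky_k^*$.

Decompose the flow into cycles and into paths that lead from vertices of positive net outflow to vertices of positive net inflow. The paths starting at $j$ carry $r_j$ units. The total length of the paths, weighted by their flow, is at most $c(x^*)+c(g^\circ)$.

Only clients with $y^*(N_j)=0$ make a positive contribution to the left side of (7). Take a path from such a client $j$, ending at a facility $k$. We charge $\alpha_j$ for each unit of its flow to the right side. Note that the level can decrease along the path only on a step from a client to a facility along $E^\downarrow$, because a step from a facility to a client uses an edge with $g^\circ>0$.

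*Case 1: the path has such a step.* Let $(i,j')$ be the first. Then $\alpha_{j'}\ge\alpha_j$. At most $x^*_{ij'}$ units take this step, so the first sum pays.

*Case 2: there is no such step, and $k$ is heavy.* Then $\alpha_k\ge\alpha_j$. At most $s_k$ units end at $k$, so the second sum pays.

*Case 3: there is no such step, and $k$ is light.* Then $p_k\ge\alpha_k\ge\alpha_j$. Flow ends at $k$, so $y^*_k=1$ and hence $k\notin N_j$. The length $\Lambda$ of the path is finite and at least $\delta(j,k)$. By the definition of $N_j$, either $2q_k\ge\alpha_j$ or $\frac25\mu\Lambda>\alpha_j$. The last two terms pay. ∎

**Lemma 4.5** *The point $(x,y)$ violates (7).*

**Proof.** Put

$$R_L=\sum_{i\in L}\sum_j\alpha_jg_{ij},\qquad R_H=\sum_{(i,j)\in E^\downarrow,\ i\in H}\alpha_jg_{ij},$$

so that $\sum_j\alpha_jr_j=R_L+R_H$. Suppose that $(x,y)$ satisfies (7).

By Lemma 4.3, the left side is at least $\frac34(R_L+R_H)$. By Lemma 4.2(b), the first sum on the right is at most $\frac14(R_L+R_H)$. If $i\in H$ and $\alpha_i>0$, Lemma 4.2(c) shows that $s_i$ is the total of $g$ on the edges of $E^\downarrow$ at $i$. So the second sum is at most $\frac12R_H$, again by Lemma 4.2(b). Finally, $c(g^\circ)\le4c(x)$.

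The terms in $R_H$ cancel, and we are left with

$$\tfrac12R_L\le2\sum_{k\in L}q_ku_ky_k+2\mu\,c(x).$$

Lemma 4.2(d) gives $R_L\ge\frac12\sum_{i\in L}p_i\,g(i,\cdot)$. Together these contradict Lemma 4.1(a). ∎

Constructing (7) takes two linear programs and a graph search. This proves Lemma 3.1.

## 5 Bounding facility and service costs

We return to the notation of Section 3, where $(g,z)$ solves the parking system. We first construct the set used in the Cover step.

**Lemma 5.1** *In polynomial time we can find a set $U\subseteq L-T$ that contains a facility acceptable to each $i\in I$ and has $c_f(U)\le32w^2\sum_{k\in L}f_ky_k$.*

**Proof.** For $i\in I$ put $B_i=A_i-T$. By (6) and the definition of $I$, we have $\sum_{k\in B_i}z_{ki}\ge\ell_i/4$. So (3) gives

$$y(B_i)\ge\frac1{32w}.\tag{8}$$

We keep values $v_i\ge0$, initially zero, with $\sum_{i:k\in B_i}v_i\le f_k$ for all $k$. Call $k$ *tight* when equality holds. There are two passes.

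In the first pass, scan $I$ in order of nondecreasing $\rho_i$. Skip $i$ if a previously selected facility $k$ has $\lambda(k,i)\le30\rho_i$. Otherwise call $i$ a *leader*, raise $v_i$ (possibly by zero) until some $k_i\in B_i$ is tight, and select $k_i$. Every member $k$ of $B_i$ has $\lambda(k,i)\le10\rho_i$. Hence no member of $B_i$ was selected before the leader $i$.

In the second pass, scan the leaders in reverse, starting with $U=\emptyset$. Add $k_i$ to $U$ unless some $k$ already in $U$ has $a_k\le\rho_i$ and $\lambda(k,k_i)\le20\rho_i$.

To check coverage, take $i\in I$. Some leader $h$, no later than $i$, has $\lambda(k_h,i)\le30\rho_i$. Some $k\in U$, possibly $k_h$ itself, has $a_k\le\rho_h$ and $\lambda(k,k_h)\le20\rho_h$. Since $\rho_h\le\rho_i$, this $k$ is acceptable to $i$.

Next we claim that $|U\cap B_i|\le w$ for every leader $i$. The members of $B_i$ are at pairwise distance at most $20\rho_i$. If the claim fails, two members $k_h,k_{h'}$ of $U\cap B_i$ have $\lambda\le20\rho_i$ in at least one direction. Let $h$ precede $h'$ in the first pass. Neither precedes $i$, so $\rho_i\le\rho_h\le\rho_{h'}$.

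- If $\lambda(k_h,k_{h'})\le20\rho_i$, then $\lambda(k_h,h')\le30\rho_{h'}$. The first pass would have skipped $h'$.
- If $\lambda(k_{h'},k_h)\le20\rho_i$, note that $a_{k_{h'}}\le\rho_i\le\rho_h$ because $k_{h'}\in B_i$. The second pass would have rejected $k_h$.

Both cases are impossible, which proves the claim.

Every member of $U$ is tight, and only leaders have $v_i>0$. Using (8),

$$c_f(U)=\sum_iv_i|U\cap B_i|\le w\sum_iv_i\le32w^2\sum_iv_i\,y(B_i)\le32w^2\sum_{k\in L}f_ky_k.\qquad∎$$

The set $U$ was chosen without regard to capacities. The stopping rule of the Fill step makes this safe.

**Lemma 5.2** *The set $S_0$ can serve all demand within its capacities, and $c_s(S_0)\le804\kappa Z$.*

**Proof.** Heavy facilities keep their load under $g$, which fits by (1). Every parked unit is moved exactly once, to $T$ or to $U$, and light facilities keep no other load.

A facility $k\in T$ receives $u_k/2$ units in Fill. In Spread it receives at most $4z_{ki}$ from each $i$. By (4) this totals at most $32u_ky_k$, which is less than $u_k/2$ because $k$ is light.

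A facility $k\in U$ is not in $T$. When Fill stopped, the facilities to which $k$ is acceptable therefore held fewer than $u_k/2$ parked units. It receives only such units.

Every move from $i$ goes to an acceptable facility $k$, and costs at most $\sigma(k,i)\le\kappa\lambda(k,i)\le50\kappa\rho_i$ per unit. By (1) and (6),

$$c_s(S_0)\le c(g)+50\kappa\sum_{i\in L^+}\rho_i\ell_i\le4c(x)+800\kappa Z_L\le804\kappa Z.\qquad∎$$

**Lemma 5.3** *The facility cost satisfies $c_f(S_0)\le32(w^2+1)Z$.*

**Proof.** The heavy facilities cost at most $64\sum_{i\in H}f_iy_i=64(Z-Z_L)$.

When $k$ enters $T$, charge $2a_k$ to each of the $u_k/2$ units it receives. This pays for $f_k$. A unit parked at $i$ is charged at most once, and by at most $2\rho_i$. So $c_f(T)\le32Z_L$ by (6).

Lemma 5.1 gives $c_f(U)\le32w^2Z_L$. Since $64\le32(w^2+1)$, the three bounds sum to at most $32(w^2+1)Z$. ∎

## 6 Approximation Guarantee

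The facility cost of $S_0$ is bounded independently of $\kappa$. The Augment step converts the linear dependence in its service cost into a logarithmic one. The argument is standard [7, 12], and rests on the path decomposition used in [17] and [23, Lemma 4.1]. We give it to show that it needs no metric.

**Lemma 6.1** *If $c_s(S_0)\le A\cdot\mathrm{OPT}$ with $A\ge e$, then Augment returns a solution of cost at most $c_f(S_0)+(1+\ln A)\,\mathrm{OPT}$.*

**Proof.** Let $S^*$ be optimal, and put $F^*=c_f(S^*)$ and $C^*=c_s(S^*)$. For the current set $S$, write $X=c_s(S)-C^*$. We first show that the gains of the facilities of $S^*$ sum to at least $X$.

Take optimal assignments $x'$ for $S$ and $x^*$ for $S^*$. Decompose $x^*-x'$, respecting signs, into cycles and paths, where each path shifts load to a facility of $S^*$. A cycle can be added to $x'$ without changing any load, so its signed cost is nonnegative. The signed costs of the paths therefore sum to at most $-X$. Adding to $x'$ all the paths that end at $t$ gives an assignment to $S\cup\{t\}$. This proves the claim.

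If $F^*=0$, then $S$ contains $S^*$ once the free facilities are added. Later steps only lower the total cost, and the lemma follows. Otherwise define

$$\psi(X)=\begin{cases}X&\text{if }X\le F^*,\\ F^*\big(1+\ln(X/F^*)\big)&\text{if }X>F^*.\end{cases}$$

This function is increasing and concave, with slope $1/\max\{1,X/F^*\}$. By the claim, each facility chosen in the loop has a ratio of gain to cost of at least $\max\{1,X/F^*\}$. So $c_f(S)+\psi(X)$ never increases.

When the loop ends, no gain exceeds the corresponding cost. Then $X\le F^*$ and $\psi(X)=X$. The final cost is thus at most

$$c_f(S_0)+C^*+\psi(A\cdot\mathrm{OPT})=c_f(S_0)+\mathrm{OPT}+F^*\ln\frac{A\cdot\mathrm{OPT}}{F^*}.$$

Since $A\ge e$, the last term increases with $F^*$ on $(0,\mathrm{OPT}]$. It is therefore at most $\mathrm{OPT}\cdot\ln A$. ∎

**Theorem 6.2** *For facility location with nonuniform hard capacities and splittable demand, on instances of width $w$ at stretch $\kappa$, the algorithm of Section 3 runs in deterministic polynomial time. It returns a feasible solution of cost at most $(32w^2+40+\ln\kappa)\,\mathrm{OPT}$. On one-sided instances it is a 72-approximation algorithm.*

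**Proof.** Theorem 3.2 gives $Z\le\mathrm{OPT}$. Apply Lemmas 5.2 and 5.3, and then Lemma 6.1 with $A=804\kappa$. The ratio is at most $32(w^2+1)+1+\ln804+\ln\kappa$, and $\ln804<7$. ∎

**Corollary 6.3** *With hard capacities and splittable demand, the following ratios are achievable in polynomial time for the models of Section 2.*

*(a) Single-item multi-plant lot-sizing has ratio 72. If the cost of each edge varies by a factor of at most $\kappa$ over periods and directions, it has ratio $72+\ln\kappa$.*

*(b) Priority facility location has ratio 72. Partially ordered grades with no antichain larger than $w$ have ratio $32w^2+40$.*

**Proof.** Combine Theorem 6.2 with Lemmas 2.2 and 2.1. ∎

Part (b) includes metric instances with a fixed number of products, where each client wants one product and each facility can divide its capacity among a given subset of the products. The grades are these subsets, ordered by inclusion.

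The theorem also extends to the load-dependent costs of Mahdian and Pál [22], and so to lot-sizing with general nondecreasing production costs.

**Corollary 6.4** *Suppose that facility $i$ costs $f_i(\ell)$ at integer load $\ell\le u_i$, where $f_i$ is nondecreasing, integer valued and computable in polynomial time, and $f_i(0)=0$. If the service costs have width $w$ at stretch $\kappa$, the ratio $4(32w^2+40+\ln\kappa)$ is achievable in polynomial time.*

**Proof.** Fix $i$. Let $M_{-1}$ be the largest load of cost 0. For $r\ge0$, let $M_r$ be the largest load of cost at most $2^r$, stopping when $M_r=u_i$. These polynomially many numbers are found by binary search.

Replace $i$ by copies with the same service costs: a free copy of capacity $M_{-1}$, and for each $r\ge0$ a copy of cost $2^r$ and capacity $M_r-M_{r-1}$. Omit copies of capacity zero. The width condition is preserved, since copies of one facility have substitution cost 0.

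A load $\ell$ with $2^{r-1}<f_i(\ell)\le2^r$ fits in the copies up to $r$, which cost less than $4f_i(\ell)$ together. A load of cost zero fits in the free copy. So the optimum grows by a factor of at most 4.

Conversely, a set of copies whose most expensive member costs $2^r$ has capacity at most $M_r$, so the true cost of its load is at most $2^r$. The free copy alone carries a load of cost zero. So an integral solution of the new instance gives a solution of the original one at no greater cost. Now apply Theorem 6.2. ∎

Finally, the dependence on the stretch cannot be improved to first order.

**Theorem 6.5** *Fix $0<\epsilon<1$ and a constant $b$. Unless P = NP, no polynomial time algorithm has ratio $(1-\epsilon)\ln\kappa+b$ on all instances of width 1 at stretch $\kappa$, where $\kappa$ is part of the input.*

**Proof.** Take a set cover instance with $n$ elements and optimum $k$. Make each element a client of demand 1, and each set a facility of cost $n$ and capacity $n$. Let $c_{ij}=1$ if set $i$ contains $j$, and $c_{ij}=n+1$ otherwise. Distinct facilities have $\sigma\le n$ and $\delta\ge2$, so the instance has width 1 at stretch $n$.

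We have $\mathrm{OPT}\le n(k+1)$. A solution of cost $Z$ yields a cover of size at most $Z/n$: take the open sets, and one more set for each element they miss. So a ratio $R$ gives a cover of size at most $R(k+1)$.

Instances with $k<2/\epsilon$ can be solved by enumeration. For the others, $k+1\le(1+\epsilon/2)k$. The assumed algorithm would thus approximate set cover within $(1-\epsilon/3)\ln n$ for all large $n$, which is NP-hard [10]. ∎

We have not optimized the constant 72, and we do not know the right dependence on $w$. Lot-sizing with storage limits, transit times or item-dependent holding costs is not covered by Corollary 6.3. In particular, the corollary does not contain the single-plant multi-item result of [19].
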